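\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\avg}{avg}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Short Proof of the Lower Bound for Adversarial Combinatorial Bandits with Switching Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the adversarial combinatorial bandit in which $I$ out of $K$ base arms are played in each of $T$ rounds and every replaced arm costs $\lambda$. The main theorem of Dong and Tan (2024) is a regret lower bound of $\Omega\big((\lambda K)^{1/3}(TI)^{2/3}/\log T\big)$ under bandit feedback. We give a self-contained proof consisting of one lemma and one averaging step. It covers the whole parameter range and has a better constant. For large $T$ it also improves $I^{2/3}$ to $I^{4/3}$, which matches the known upper bound up to logarithmic factors. Dong and Tan state a companion bound of $\Omega\big((\lambda KI)^{1/3}T^{2/3}/\log T\big)$ under semi-bandit feedback. By a separate argument, we show that this second bound is false: we give an algorithm that beats it on an infinite family of admissible parameters.
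\end{abstract}

\begin{IEEEkeywords}
adversarial bandits, combinatorial bandits, switching costs, minimax lower bounds
\end{IEEEkeywords}

\section{Introduction}

A bandit player who sees one number per round can compare two actions only by moving between them. If every move is charged, learning becomes more expensive. For $K$ arms, horizon $T$ and unit switching cost, Arora et al.~\cite{adt} obtained regret $\tilde O(K^{1/3}T^{2/3})$ by playing in batches. Cesa-Bianchi et al.~\cite{cds} proved a $T^{2/3}$ lower bound for unbounded losses, and Dekel et al.~\cite{ddkp} proved $\Omega(K^{1/3}T^{2/3}/\log T)$ for bounded losses by introducing the multi-scale random walk. Gan~\cite{gan} recently determined the exact logarithmic factor, with a lower bound that refines this walk.

Dong and Tan~\cite{dt} studied the version in which $I$ arms are played at once. Their main lower bound, for bandit feedback, follows the plan of~\cite{ddkp}. They compare an adversary having $I$ good arms with one having none, and relate the regret to a surrogate regret for unclipped losses. They then restrict to players with a bounded number of switches, transfer the expected number of switches between the two adversaries, optimize over it, distinguish cases according to the size of $\lambda$, and finally remove the restriction on the player. This takes five lemmas~\cite[Lemmas 5, 6, 12--14]{dt} and two more from~\cite{ddkp}. We know of no other proof for general $I$.

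In this paper, we remove most of these steps by means of three choices.
\begin{enumerate}
\item We apply the player's regret guarantee to \emph{both} adversaries being compared. This bounds the number of switches under exactly the distribution where the bound is needed. No restriction on the player and no transfer are required.
\item We clip the noise \emph{before} subtracting the gap. The regret then has an exact formula, so there is no surrogate. Clipping may occur with constant probability, so there are no cases in $\lambda$.
\item We compare $I$ good arms with $I-1$ good arms. Only one arm has to be followed, and the dependence on $I$ comes out optimal.
\end{enumerate}

The walk and its divergence calculation are due to Dekel et al.~\cite{ddkp}; we prove the little that we need about them. Cohen et al.~\cite{chk}, building on Audibert et al.~\cite{abl}, combined noise common to all arms with the removal of one good arm in the problem without switching costs; see also Ito et al.~\cite{ito}. Chen and Wang~\cite{cw} average over neighboring sets of sizes $I-1$ and $I$ as we do. Applying a regret guarantee to both of two instances is a classical device~\cite{lr}. Our contribution is the way these ideas are combined.

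The semi-bandit lower bound of~\cite{dt} cannot be given a simpler proof, because it does not hold. Our counterexample uses a mechanism of Cesa-Bianchi et al.~\cite{graphs} and Gan~\cite{gan}, who call it steering and detours, respectively: reacting to losses inside a batch saves enough to pay for the variance of the loss estimates.

We state the results in \S\ref{sec:results}. The entire proof of the bandit lower bound is in \S\ref{sec:lower}. The semi-bandit counterexample, on which that proof does not depend, is described in \S\ref{sec:semi} and analyzed in the Appendix.

\section{Problem Formulation and Main Results}\label{sec:results}

We identify subsets of $[K]=\{1,\dots,K\}$ with their indicator vectors. The actions are the elements of $\mathcal A=\{A\in\{0,1\}^K:\|A\|_1=I\}$. Loss vectors $l_1,\dots,l_T\in[0,1]^K$ are fixed before the game. In round $t$, a possibly randomized policy $\pi$ chooses $A_t\in\mathcal A$ from its past actions and observations. It then observes $\ip{A_t}{l_t}$ under \emph{bandit feedback}, or the coordinatewise product $A_t\circ l_t$ under \emph{semi-bandit feedback}. With $A_0=0$ and $\lambda>0$, its regret is
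\[
R_\lambda(\pi,l_{1:T})=\E\sum_{t=1}^T\Big(\ip{A_t}{l_t}+\frac\lambda2\|A_t-A_{t-1}\|_1\Big)-\min_{A\in\mathcal A}\sum_{t=1}^T\ip{A}{l_t}.
\]

\begin{theorem}\label{thm:main}
Let $K\ge 3I$ and $T\ge 8$. For every policy $\pi$ under bandit feedback, there is a loss sequence with
\[
R_\lambda(\pi,l_{1:T})\ge\min\bigg\{\frac{(\lambda K)^{1/3}T^{2/3}I^{4/3}}{36\log_2T},\ \frac{TI}{48}\bigg\}.
\]
\end{theorem}

If $T\ge\lambda K/I$, then $TI\ge(\lambda K)^{1/3}(TI)^{2/3}$. Since $36\log_2T>48$, we recover~\cite[Theorem 1]{dt} under its original hypotheses, with $36$ in place of the constant $260$ obtained there.

\begin{corollary}\label{cor:dt}
Let $K\ge3I$ and $T\ge\max\{\lambda K/I,8\}$. For every policy $\pi$ under bandit feedback, there is a loss sequence with
\[
R_\lambda(\pi,l_{1:T})\ge\frac{(\lambda K)^{1/3}(TI)^{2/3}}{36\log_2T}.
\]
\end{corollary}

For large $T$, the \textsc{Batched-Exp2} algorithm has regret $O\big(\sqrt{\ln(eK/I)}\,(\lambda K)^{1/3}T^{2/3}I^{4/3}\big)$~\cite[proof of Theorem 9]{dt}. Thus Theorem~\ref{thm:main} also closes the gap of $I^{2/3}$ left open in~\cite{dt}.

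Under semi-bandit feedback, \cite[Theorem 2 and Lemma 7]{dt} assert the lower bound $(\lambda KI)^{1/3}T^{2/3}/(60\log_2T)$ whenever $K\ge3I$ and $T\ge\max\{\lambda K/I^2,6\}$. The parameters of the next theorem satisfy these conditions.

\begin{theorem}\label{thm:semi}
Let $\lambda=1$, $K=3I$ and $T=K^{60}$, with $I$ sufficiently large. Under semi-bandit feedback, Algorithm~\ref{alg:semi} has regret $O(K^{1/3}T^{2/3})$ on every loss sequence, with an absolute implied constant.
\end{theorem}

The asserted lower bound exceeds this by a factor of order $I^{1/3}/\log I$. It therefore fails with any absolute constant in place of $60$.

\section{Lower Bound Analysis}\label{sec:lower}

Fix a policy $\pi$ and set
\[
R=\sup_{l_{1:T}}R_\lambda(\pi,l_{1:T})\in(0,\infty),\qquad \epsilon=\frac{4R}{TI}.
\]
It suffices to show that $R$ strictly exceeds the minimum in Theorem~\ref{thm:main}. If $\epsilon>1/12$, then $R>TI/48$ and we are done. Assume that $\epsilon\le1/12$.

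\subsection{The Loss Sequence}

\begin{algo}[Loss sequence with a set $S$ of good arms, $|S|\le I$]\label{alg:loss}\
\begin{enumerate}
\item Let $n=\lfloor\log_2T\rfloor+1$ and $\sigma=1/(8n)$. Let $\rho(t)$ be $t$ with its lowest binary $1$ changed to $0$. Draw independent $\xi_1,\dots,\xi_T\sim\mathcal N(0,\sigma^2)$, and put $W_0=0$ and $W_t=W_{\rho(t)}+\xi_t$.
\item With $\clip$ denoting projection onto $[-\frac13,\frac13]$, output
\[
L^S_{t,j}=\tfrac12+\clip(W_t)-\epsilon S_j\in[0,1],\qquad t\in[T],\ j\in[K].
\]
\end{enumerate}
\end{algo}

We use two properties of the walk $W$, both from~\cite{ddkp}.
\begin{itemize}
\item[(a)] \emph{With probability at least $19/20$, $|W_t|\le1/4$ for all $t$.} Indeed, $W_t$ has one summand for each binary $1$ of $t$, so its variance is at most $n\sigma^2=1/(64n)$. The Gaussian tail bound and a union bound give failure probability at most $2Te^{-2n}\le2(2/e^2)^n<1/20$.
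\item[(b)] \emph{Every round lies in at most $n$ of the intervals $(\rho(t),t]$.} Indeed, their lengths belong to $\{1,2,\dots,2^{n-1}\}$ and are powers of two. Those of length $2^h$ end at distinct multiples of $2^h$, so they are disjoint.
\end{itemize}

Write $\E_S$ for expectation when $\pi$ plays against $L^S$. Count the plays and the switches of arm $j$ by
\[
N_j=\sum_{t=1}^TA_{t,j},\qquad M_j=\sum_{t=1}^T|A_{t,j}-A_{t-1,j}|.
\]
Every action containing $S$ is optimal, and the noise cancels from the regret. Since each realization of $L^S$ is an admissible loss sequence,
\begin{equation}\label{eq:regret}
R\ \ge\ \epsilon\sum_{j\in S}\big(T-\E_SN_j\big)+\frac\lambda2\sum_{j=1}^K\E_SM_j\qquad\text{whenever }|S|\le I.
\end{equation}
Both sums are nonnegative. We will use the first for $|S|=I$ and the second for $|S|=I-1$.

\subsection{Proof of Theorem~\ref{thm:main}: Bandit Feedback}

The lemma says that making one more arm good hardly changes how often it is played, unless the player often switches that arm.

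\begin{lemma}\label{lem:key}
If $|S|=I-1$ and $i\notin S$, then
\[
\frac{\E_{S\cup\{i\}}N_i-\E_SN_i}{T}\le\frac1{20}+\frac{4\epsilon}{I}\sqrt{n^3\E_SM_i}.
\]
\end{lemma}

\begin{IEEEproof}
For $\delta\in\{0,\epsilon/I\}$, run the following experiment. After $\pi$ chooses $A_t$, put $Y_t=W_t-\delta A_{t,i}$ and give $\pi$ the feedback
\begin{equation}\label{eq:feedback}
I\big(\tfrac12+\clip(Y_t)\big)-\epsilon\ip{A_t}{S}\in[0,I].
\end{equation}
Let $Q_\delta$ be the law of $(A_1,Y_1,\dots,A_T,Y_T)$.

For $\delta=0$, this is exactly the game against $L^S$. For $\delta=\epsilon/I$, couple it with the game against $L^{S\cup\{i\}}$ by using the same $W$ and the same randomness for $\pi$. On the event in (a), neither $W_t$ nor $Y_t$ is clipped, so the two runs have the same feedback and actions. As $0\le N_i\le T$, Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\frac{\E_{S\cup\{i\}}N_i-\E_SN_i}{T}\le\frac1{20}+\sqrt{\tfrac12\,d_{\rm KL}(Q_0\|Q_{\epsilon/I})}.
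\end{equation}

Formula~\eqref{eq:feedback} does not involve $\delta$, so the conditional law of $A_t$ given the past is the same in both experiments. With $Y_0=0$, we have
\[
Y_t=Y_{\rho(t)}-\delta\big(A_{t,i}-A_{\rho(t),i}\big)+\xi_t,
\]
where $\xi_t$ is independent of $A_t$ and the past. The chain rule and the formula for the divergence between two Gaussians yield
\[
d_{\rm KL}(Q_0\|Q_{\epsilon/I})=\frac{\epsilon^2}{2\sigma^2I^2}\E_S\sum_{t=1}^T\big(A_{t,i}-A_{\rho(t),i}\big)^2 .
\]
Each summand is $0$ or $1$, and it is $1$ only if arm $i$ is switched during $(\rho(t),t]$. By (b), the sum is at most $nM_i$. Hence the divergence is at most $32n^3(\epsilon/I)^2\E_SM_i$, and~\eqref{eq:pinsker} gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\avg$ denote the uniform average over pairs $(S,i)$ with $|S|=I-1$ and $i\notin S$. Given $S\cup\{i\}$, the arm $i$ is uniform in this set. So~\eqref{eq:regret}, applied to $S\cup\{i\}$, gives
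\[
\avg\E_{S\cup\{i\}}N_i\ge T-\frac{R}{\epsilon I}=\frac{3T}4.
\]
Given $S$, the arm $i$ is uniform among $K-I+1\ge2K/3\ge2I$ arms. So $\sum_jN_j=TI$ and~\eqref{eq:regret}, applied to $S$, give
\[
\avg\E_SN_i\le\frac T2,\qquad\avg\E_SM_i\le\frac{3R}{\lambda K}.
\]
Averaging Lemma~\ref{lem:key} and using the concavity of the square root, we obtain
\[
\frac14\le\frac1{20}+\frac{16R}{TI^2}\sqrt{\frac{3n^3R}{\lambda K}},\qquad\text{that is,}\qquad R^3\ge\frac{\lambda KT^2I^4}{19200\,n^3}.
\]
The theorem follows because $19200<27^3$ and $n\le\frac43\log_2T$ for $T\ge8$.
\end{IEEEproof}

\section{Algorithm for Semi-bandit Feedback}\label{sec:semi}

The semi-bandit adversary of~\cite{dt} gives each arm its own independent walk. The noise then no longer cancels from the regret, although the identity that begins the proof of~\cite[Lemma 17]{dt} assumes that it does. Theorem~\ref{thm:semi} shows that no other adversary can repair the argument. The reason is that a player with two undecided slots can compare two arms without switching, so only the last slot is expensive.

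From now on, $\lambda=1$, $K=3I$ is large, and
\[
T=K^{60},\qquad H=T^{2/3}=K^{40},\qquad F=K^5H,\qquad q=K^{-21}.
\]
The exponents are not optimized, and all implied constants are absolute. \emph{Cost} means loss plus switching charges.

We use three subroutines with horizon $T$. The first is Tsallis-Switch~\cite{rsc}. When one of $k\le T$ arms is played, with oblivious losses in $[0,1]$ and unit switching cost, its regret is $O(k^{1/3}T^{2/3})$. The other two are given by the following lemmas, which are proved in the Appendix.

\begin{lemma}\label{lem:pair}
Suppose that $m$ out of $k$ arms are played, where $2\le m<k\le K$. There is a semi-bandit policy with regret at most $O(H/K)+K^{-6}\Delta$, where $\Delta$ is the largest difference between the total losses of two arms.
\end{lemma}

\begin{lemma}\label{lem:interval}
There is a semi-bandit policy on $\mathcal A$ whose expected cost on any fixed interval of rounds exceeds the loss of any fixed action on that interval by at most $O(K^2H)$.
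\end{lemma}

Padding with zero losses shows that these guarantees remain valid if the game ends at an earlier fixed time unknown to the policy.

Declare each round, independently with probability $q$, to be a \emph{probe}, and assign it an independent uniform action $U_t\in\mathcal A$. Set $\hat l_t=(3/q)\,U_t\circ l_t$ in probes and $\hat l_t=0$ otherwise. Then
\begin{equation}\label{eq:probe}
\E\hat l_t=l_t,\qquad0\le\hat l_{t,j}\le3/q,\qquad\sum_{t=1}^T\E\hat l_{t,j}^{\,2}\le3T/q=3KH^2.
\end{equation}
Playing $U_t$ in place of another action adds at most $I+2I=K$ to the cost. All probes together therefore add at most $KqT=H$ in expectation.

Let $C_t=\sum_{s\le t}l_s$ and $C_t^*=\min_{A\in\mathcal A}\ip{A}{C_t}$. Define the \emph{lag} of an action and the largest \emph{comeback} up to time $t$ by
\[
r_t(A)=\ip{A}{C_t}-C_t^*,\qquad\Phi_t=\max_{A\in\mathcal A}\ \max_{0\le s\le s'\le t}\big(r_s(A)-r_{s'}(A)\big).
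\]
Define $\hat C_t$, $\hat r_t$ and $\hat\Phi_t$ in the same way from $\hat l$.

\begin{algo}\label{alg:semi}
Draw $\theta$ uniformly from $[0,F]$. Let $\tau$ be the first $t\ge1$ with $\hat\Phi_t\ge\theta$, or $T$ if there is none. Each arm is \emph{free}, \emph{locked in} or \emph{locked out}, and initially all are free. Let $k$ be the current number of free arms, and let $m$ be $I$ minus the current number of locked-in arms.
\begin{enumerate}
\item In a round $t\le\tau$, play $U_t$ if $t$ is a probe. Otherwise play the locked-in arms and $m$ free arms. Choose the latter by Lemma~\ref{lem:pair} if $2\le m<k$, and by Tsallis-Switch if $1=m<k$; for $m\in\{0,k\}$ there is no choice. The subroutine is shown zero losses in probes. If no action obeys the locks, play arbitrarily.
\item After a round $t<\tau$, if $m\ge2$, let $\mu_t$ be the $I$-th smallest coordinate of $\hat C_t$. Lock in every free arm $j$ with $\hat C_{t,j}<\mu_t-2F$, and lock out every free arm with $\hat C_{t,j}>\mu_t+2F$. If any arm was locked, restart the subroutine.
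\item After round $\tau$, discard the locks and run the policy of Lemma~\ref{lem:interval} with fresh randomness.
\end{enumerate}
\end{algo}

The locks are safe as long as no large comeback occurs. If one does occur, the random threshold makes it likely that enough of it remains after $\tau$ to pay for Step 3.

\section{Conclusion}

The bandit lower bound of Dong and Tan follows from one comparison, between $I-1$ and $I$ good arms, with the regret guarantee applied on both sides. The same comparison gives the optimal power of $I$. We have not determined the exact logarithmic factor, which is known for $I=1$~\cite{gan}. Under semi-bandit feedback, Theorem~\ref{thm:semi} rules out the previously stated bound, but it does not determine the minimax regret for general $\lambda$, $K$, $I$ and $T$.

\appendix

The Appendix concerns only Theorem~\ref{thm:semi}. We use projected gradient descent~\cite{zink}, $x_{b+1}=\mathrm{Proj}_{\mathcal X}(x_b-\eta g_b)$, on the convex hull $\mathcal X$ of the actions. For every $u\in\mathcal X$ and every interval $J$ of steps,
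\begin{equation}\label{eq:ogd}
\sum_{b\in J}\ip{x_b-u}{g_b}\le\frac K{2\eta}+\frac\eta2\sum_{b\in J}\|g_b\|^2 .
\end{equation}
This follows by summing $\|x_{b+1}-u\|^2\le\|x_b-u\|^2-2\eta\ip{x_b-u}{g_b}+\eta^2\|g_b\|^2$.

\subsection{Proof of Lemma~\ref{lem:pair}}

Let $\gamma=K^{-7}$, $B=K^{22}$ and $\eta=\gamma^2/(16K^2B)$. Divide time into $T/B=H/K^2$ batches of length $B$, and let $D_b\in\mathbb R^k$ be the total loss vector of batch $b$. For each batch, draw a uniform action $U$, a uniform ordered pair of distinct arms $i,j\in U$, and a uniform arm $h\notin U$. Let $e_i$ denote the $i$-th unit vector. Independently choose one of three options.
\begin{itemize}
\item With probability $1-\gamma$, hold a random action with mean $x_b$, and set $g_b=0$.
\item With probability $\gamma/2$, hold $U$, and set $g_b=\frac{2(k-1)}\gamma(D_{b,i}-D_{b,j})e_i$.
\item With probability $\gamma/2$, start with $U$, and set $g_b=0$. After a uniformly chosen round $s$ of the batch, with probability $(1+l_{s,i}-l_{s,j})/2$, replace $i$ by $h$ for the rest of the batch.
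\end{itemize}
Then take a gradient step. The third option is the mechanism adapted from~\cite{graphs,gan}.

For $v\in\mathbb R^k$, let $v^\circ$ be $v$ with its mean coordinate subtracted from every coordinate. Since $(i,j,h)$ is a uniform triple of distinct arms,
\[
\E(v_i-v_j)e_i=\frac{v^\circ}{k-1},\qquad\E(v_i-v_j)e_h=0,\qquad\E(v_i-v_j)^2=\frac{2\|v^\circ\|^2}{k-1}.
\]
Thus, conditionally on earlier batches, $\E g_b=D_b^\circ$ and $\E\|g_b\|^2\le4K\|D_b^\circ\|^2/\gamma$. For any action $u$, the coordinates of $x_b-u$ sum to zero, so~\eqref{eq:ogd} gives
\begin{equation}\label{eq:variance}
\E\sum_b\ip{x_b-u}{D_b}\le\frac{8H}K+\frac\gamma{8KB}\sum_b\|D_b^\circ\|^2 .
\end{equation}

Let $\bar x=\E U$. The second option has expected loss $\ip{\bar x}{D_b}$. In the third, given $s$, the mean action changes by $-l_s^\circ/(2(k-1))$ after round $s$. With $s,t$ ranging over the batch, its expected loss is therefore
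\[
\ip{\bar x}{D_b}-\frac{\sum_{s<t}\ip{l_s^\circ}{l_t^\circ}}{2(k-1)B}
=\ip{\bar x}{D_b}-\frac{\|D_b^\circ\|^2-\sum_s\|l_s^\circ\|^2}{4(k-1)B}
\le\ip{\bar x}{D_b}-\frac{\|D_b^\circ\|^2}{4KB}+1 .
\]
After multiplication by $\gamma/2$ and summation over $b$, the negative term cancels the last term of~\eqref{eq:variance}. Switching costs at most $K$ per batch. Hence the regret against $u$ is at most
\[
\frac{8H}K+(K+1)\frac TB+\gamma\Big\langle\bar x-u,\sum_bD_b\Big\rangle\le O(H/K)+\gamma K\Delta .
\]
This proves the lemma.

\subsection{Proof of Lemma~\ref{lem:interval}}

Use probes as in~\eqref{eq:probe}, and run gradient descent with $g_t=\hat l_t$ and $\eta=1/H$. Outside probes, hold a random action with mean $x_t$, redrawn only after each probe. By~\eqref{eq:probe} and~\eqref{eq:ogd}, for every fixed interval $J$ and action $u$,
\[
\E\sum_{t\in J}\ip{x_t-u}{l_t}\le\frac{KH}2+\frac{3K^2H}2 .
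\]
The probes and all switches add at most $KqT+I=H+I$ in expectation. This proves the lemma.

\subsection{Proof of Theorem~\ref{thm:semi}}

Draw the probes and their actions for all $T$ rounds in advance, and let $P$ be their number. Let $\mathcal E$ be the event that $|\hat C_{t,j}-C_{t,j}|\le KH$ for all $t,j$. By~\eqref{eq:probe}, Bernstein's inequality and a union bound,
\[
\Pr(\mathcal E^c)\le2KT\exp\Big(-\frac{K^2H^2}{6KH^2+2KH/q}\Big)\le2KTe^{-K/8}.
\]
The cost never exceeds $KT$, so $\mathcal E^c$ contributes $o(1)$ to the regret.

Condition on $\theta$ and on probe data satisfying $\mathcal E$. Then $\tau$ and all locks are fixed, and each subroutine faces a fixed loss sequence. We have $|\hat r_t-r_t|\le\frac23K^2H$ and $|\hat\Phi_t-\Phi_t|\le\frac43K^2H$. Since $\hat\Phi_{\tau-1}\le\theta$ and $\Phi$ increases by at most $I$ per round,
\begin{equation}\label{eq:tau}
\Phi_\tau\le\theta+2K^2H,\qquad\text{and}\qquad\Phi_T\ge\theta-2K^2H\ \text{ if }\tau<T.
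\end{equation}

\emph{The locks are safe.} Suppose that $A$ violates a lock made at time $t<\tau$. At least $I$ coordinates of $\hat C_t$ are at most $\mu_t$, and fewer than $I$ are below $\mu_t$. So if $A$ contains an arm locked out at $t$, it omits an arm with estimate at most $\mu_t$. If $A$ omits an arm locked in at $t$, it contains an arm with estimate at least $\mu_t$. In either case, one exchange shows that $\hat r_t(A)>2F$. Hence
\[
r_\tau(A)\ge r_t(A)-\Phi_\tau>2F-K^2H-(F+2K^2H)>0 .
\]
An action $A^*$ that is optimal for the first $\tau$ rounds therefore obeys every lock.

\emph{Rounds up to $\tau$.} The restarts divide these rounds into stages. There are at most $K$ stages with $m\ge2$, followed by at most one with $m\le1$. Consider a stage $(s,s']$ with $m\ge2$. At both times $t=s$ and $t=s'-1$, the estimates $\hat C_{t,j}$ of its free arms differ by at most $4F$. Their true losses over the stage thus differ by at most $8F+4KH+1\le9F$. After the losses in probes are set to zero, Lemma~\ref{lem:pair} applies with $\Delta\le9F+P$.

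Compare each subroutine with the restriction of $A^*$ to the free arms. The stages with $m\ge2$ contribute regret at most
\[
K\big(O(H/K)+K^{-6}(9F+P)\big)=O(H+P).
\]
The stage with $m\le1$ contributes $O(K^{1/3}H)$, the restarts $O(K^2)$, and the probes at most $KP$. Consequently, the conditional expected cost up to $\tau$ is at most
\begin{equation}\label{eq:before}
C_\tau^*+O(K^{1/3}H+KP).
\end{equation}

\emph{Rounds after $\tau$.} Let $Z$ be their conditional expected cost minus $C_T^*-C_\tau^*$. For $\tau\le s\le s'\le T$ and any action $A$, Lemma~\ref{lem:interval} bounds the expected cost on $(s,s']$ by
\begin{equation}\label{eq:after}
C_{s'}^*-C_s^*-\big(r_s(A)-r_{s'}(A)\big)+O(K^2H).
\end{equation}
Choosing $A$ with $r_{s'}(A)=0$ makes the difference of lags nonnegative. In particular, $Z\le O(K^2H)$. We claim that $Z\le0$ unless $|\theta-\Phi_T|<K^3H$.

If $\Phi_T\le\theta-K^3H$, then $\tau=T$ by~\eqref{eq:tau}, and $Z=0$. If $\Phi_T\ge\theta+K^3H$, take $(A,s,s')$ attaining $\Phi_T$. Since $\Phi_T>\Phi_\tau$, we have $s'>\tau$. Replacing $s$ by $\max\{s,\tau\}$ reduces $r_s(A)-r_{s'}(A)$ by at most $\Phi_\tau$, which leaves at least $K^3H-2K^2H$. Apply~\eqref{eq:after} to $(s,s']$ with this $A$, and to $(\tau,s]$ and $(s',T]$ with actions of zero lag at their right endpoints. Adding gives $Z\le-K^3H+O(K^2H)\le0$ for large $K$, as claimed.

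Finally, $\Phi_T$ is deterministic, so $\Pr(|\theta-\Phi_T|<K^3H)\le2K^3H/F=2/K^2$. Thus $Z$ contributes at most $O(H)$ in expectation. Adding~\eqref{eq:before} and using $K\E P=H$, we conclude that the regret is $O(K^{1/3}H)=O(K^{1/3}T^{2/3})$.

\end{document}
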